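# Limits of sparse plus low-rank approximation to the inverse of a diagonally dominant matrix with positive elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ symmetric diagonally dominant matrix $T$ with off-diagonal elements in $[m,M]$, where $0<m<M$, we ask how far Yan's diagonal approximation of $T^{-1}$ can be improved. We allow any diagonal, any correction of rank at most $k$, and $q$ further nonzero elements, and we measure the worst-case error in the maximum norm. Put $\kappa=M/m$. An explicit diagonal plus rank-one matrix has error at most $(M-m)/\{2m^2(n-2)^2\}$. Our main result is a matching lower bound. For $2\le\kappa=o(n)$ and $k\ge1$, this error is asymptotically optimal, constant included, if and only if $k=o(n\log\kappa/\kappa)$ and $q=o(n^2/\kappa)$. For $\kappa\le n$, $q=0$ and $n\kappa^{\delta-1}\le k\le n/8$ with fixed $\delta>0$, the best error has exact order $\sqrt{M/(m^3n^3k)}$.

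## 1. Introduction

This paper concerns the class $\mathcal T_n(m,M)$ of symmetric $n\times n$ matrices $T=(t_{i,j})$ with

$$
m\le t_{i,j}\le M\quad(i\ne j),\qquad 0\le\Delta_i:=t_{i,i}-\sum_{j\ne i}t_{i,j}\le M, \tag{1}
$$

where $n\ge3$ and $0<m<M$. Write $\kappa=M/m$. Under a restriction on the growth of $\kappa$, Yan (2019) showed that $\operatorname{diag}(1/t_{i,i})$ approximates every element of $T^{-1}$ to within $O(M^2/(m^3n^2))$. He pointed to the gap between the factors $M^2/m^3$ and $1/m$ and asked whether the bound could be improved.

We study how much can be gained when the approximation itself is also improved, by a sparse term and a low-rank term that may depend on $T$ in any way. A diagonal plus rank-one matrix achieves the error $(1+o(1))(M-m)/(2m^2n^2)$. For $\kappa=o(n)$, we prove that rank $o(n\log(2\kappa)/\kappa)$, even together with $o(n^2/\kappa)$ arbitrary extra elements, does not improve the constant $1/2$. For $\kappa\ge2$ both thresholds are sharp. We also bound the error beyond each threshold separately.

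Approximate inverses of this kind are used in the asymptotic theory of paired comparisons and network models; see Simons and Yao (1998) and Yan et al. (2022). Yan and Xu (2012) used a diagonal plus constant matrix when all $\Delta_i=0$, again with a bound of order $M^2/(m^3n^2)$. Hillar, Lin and Wibisono (2012) proved that the absolute row sums of $T^{-1}$ are at most $(3n-4)/\{2m(n-1)(n-2)\}$. Through the identity $T^{-1}-S=T^{-1}(I-TS)$, this already improves Yan's bound to $(3/2+o(1))M/(m^2n^2)$. Thus the order $M/(m^2n^2)$ is not new as an upper bound. None of these results gives a lower bound over a class of approximations.

Low-rank approximation in the maximum norm has been studied by Alon (2009), Alon et al. (2013), Udell and Townsend (2019) and Budzinskiy (2023). Allowing a sparse term as well gives an approximate version of the matrix rigidity of Valiant (1977). Nelson, Nguyen and Woodruff (2012) proved related lower bounds for one linear sketch that must serve all vectors, whereas our low-rank term is chosen after seeing the matrix. We handle this by applying the power and trace argument of Alon (2009) to an auxiliary matrix whose rows and columns are indexed by whole matrices.

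## 2. A sharp bound on the approximation error

Throughout, $\|A\|=\max_{i,j}|a_{i,j}|$, logarithms are natural, and a *line* is a row or a column. Let $\mathcal S(k,q)$ be the set of real matrices $Z+L$ in which $\operatorname{rank}L\le k$ and $Z$ has at most $q$ nonzero off-diagonal elements. Neither symmetry nor a bound on the elements is required. The best possible error is

$$
E(k,q)=\sup_{T\in\mathcal T_n(m,M)}\ \inf_{S\in\mathcal S(k,q)}\|T^{-1}-S\|.
$$

In asymptotic statements $n\to\infty$, and $m,M,k,q$ may depend on $n$.

Put $w=M-m$ and $\alpha=(n-2)m$. For $T\in\mathcal T_n(m,M)$, write

$$
B=T-m\mathbf 1\mathbf 1^\top=D+G,
$$

where $D=\operatorname{diag}(d_i)$ and $G$ has zero diagonal. With $\xi_i=\alpha^{-1}\sum_jg_{i,j}$, we have

$$
0\le g_{i,j}\le w,\qquad d_i=\alpha(1+\xi_i)+\Delta_i. \tag{2}
$$

So $B$ is diagonally dominant with margin at least $\alpha$ in every row. Its eigenvalues are therefore at least $\alpha$, and the absolute row sums of $B^{-1}$ are at most $1/\alpha$ (Varah, 1975). The Sherman–Morrison formula gives

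$$
T^{-1}=B^{-1}-\gamma yy^\top,\qquad y=B^{-1}\mathbf 1,\qquad \gamma=\frac{m}{1+m\mathbf 1^\top y}\in(0,m). \tag{3}
$$

Let $z=D^{-1}\mathbf 1$, and for $h>0$ define

$$
S_h=D^{-1}-\frac{(hz+\gamma y)(hz+\gamma y)^\top}{h+\gamma}\in\mathcal S(1,0).
$$

Forming $S_h$ requires one linear solve. We begin with the upper bound.

**Theorem 1.** *For every $T\in\mathcal T_n(m,M)$,*

$$
\|T^{-1}-S_{w/2}\|\le\frac{M-m}{2m^2(n-2)^2}.
$$

*Proof.* Let $F=B^{-1}-D^{-1}$. Then

$$
F=-D^{-1}GB^{-1}=D^{-1}(GB^{-1}G-G)D^{-1}. \tag{4}
$$

Expanding $S_h$ and using (3), we obtain

$$
T^{-1}-S_h=F+hzz^\top-\frac{h\gamma}{h+\gamma}(z-y)(z-y)^\top .
$$

Row $i$ of $G$ has squared Euclidean length at most $w\alpha\xi_i$, so $|(GB^{-1}G)_{i,j}|\le w\sqrt{\xi_i\xi_j}$. Also $z-y=D^{-1}Gy$ and $|y_j|\le1/\alpha$, so $|z_i-y_i|\le\xi_i/d_i$. By (2) and (4), for all $i,j$,

$$
|(T^{-1}-S_h)_{i,j}|\le\frac{|g_{i,j}-h|+w\sqrt{\xi_i\xi_j}+\frac{h\gamma}{h+\gamma}\xi_i\xi_j}{\alpha^2(1+\xi_i)(1+\xi_j)}. \tag{5}
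$$

For $h=w/2$, the numerator is at most

$$
\frac w2\bigl(1+\sqrt{\xi_i\xi_j}\bigr)^2\le\frac w2(1+\xi_i)(1+\xi_j).\qquad\square
$$

The lower bound rests on sparse matrices that are hard to approximate.

**Lemma 1.** *For each $\tau\in(0,1/2)$ there is $c(\tau)>0$ with the following property. Let $s\ge1$ and $b\ge144$ be integers, and let $N=sb$. There is an $N\times N$ zero-one matrix $A$, with $s$ ones in every line, such that*

$$
\operatorname{rank}L\ge c(\tau)\,s\log b
$$

*for every real matrix $L$ satisfying $|L_{i,j}-A_{i,j}|\le1/2-\tau$ at all but at most $Ns/4$ positions.*

*Proof.* Let $\mathcal A$ consist of all $s\times s$ block matrices whose blocks are $b\times b$ permutation matrices. Then $|\mathcal A|=(b!)^{s^2}\ge(b/e)^{Ns}$. We identify each $A\in\mathcal A$ with its support.

For each $A$, choose a matrix $L^A$ of least rank satisfying the approximation condition, and let $\Omega_A$ be its set of exceptional positions. Let $r$ be the largest of these ranks. Since $A$ has $Ns$ ones, $r\ge1$. It suffices to bound $r$ from below.

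The number of possible pairs $(\Omega_A,A\cap\Omega_A)$ is at most

$$
\sum_{j\le Ns/4}2^j\binom{N^2}{j}\le\sum_{j\le Ns/4}\binom{2N^2}{j}\le(8eb)^{Ns/4}.
$$

Hence there is a subfamily $\mathcal A'$, of size at least $(b/e)^{Ns}(8eb)^{-Ns/4}$, on which both $\Omega_A=\Omega$ and $A\cap\Omega$ are constant.

Put $\ell=\lceil(\log b)/(4\tau)\rceil$. Then $(1-2\tau)^{2\ell}\le1/b$ and $\ell\le(\log b)/(2\tau)$. For $A,A'\in\mathcal A'$, define

$$
P_A(X)=\prod_{(i,j)\in A\setminus\Omega}X_{i,j}^{\,\ell},\qquad K_{A,A'}=\frac{P_{A'}(L^A)}{P_A(L^A)}.
$$

We bound the rank of $K$ in two ways.

Outside $\Omega$, the elements of $L^A$ are at least $1/2$ on $A$, and at most $(1-2\tau)/2$ in absolute value off $A$. The sets $A\setminus A'$ and $A'\setminus A$ have the same size, and both avoid $\Omega$. Cancelling common factors gives

$$
K_{A,A}=1,\qquad K_{A,A'}^2\le b^{-|A'\setminus A|}.
$$

The blocks cut the rows into $Ns$ segments of length $b$, and $A'$ has exactly one nonzero element in each segment. Therefore

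$$
\sum_{A'}K_{A,A'}^2\le\Bigl(1+\frac{b-1}{b}\Bigr)^{Ns}\le2^{Ns}.
$$

Every real square matrix satisfies $(\operatorname{tr}K)^2\le\operatorname{rank}(K)\operatorname{tr}(K^\top K)$. Since $2e(8e)^{1/4}<12\le\sqrt b$, it follows that

$$
\operatorname{rank}K\ge2^{-Ns}|\mathcal A'|\ge(b^{3/4}/12)^{Ns}\ge b^{Ns/4}. \tag{6}
$$

Next, write $L^A=U_AV_A^\top$ with $U_A,V_A\in\mathbb R^{N\times r}$. The polynomial $P_{A'}(UV^\top)$ has degree at most $s\ell$ in the variables of each row of $U$ and of each row of $V$. Polynomials with this property form a space of dimension $\binom{r+s\ell}{r}^{2N}$. Every column of $K$ lies in the image of this space under the linear map

$$
P\mapsto\bigl(P(U_A,V_A)/P_A(L^A)\bigr)_{A\in\mathcal A'}.
$$

Consequently,

$$
\operatorname{rank}K\le\binom{r+s\ell}{r}^{2N}\le\Bigl(e+\frac{es\ell}{r}\Bigr)^{2Nr}. \tag{7}
$$

With $x=r/(s\ell)$, inequalities (6) and (7) yield

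$$
x\log(e+e/x)\ge\frac{\log b}{8\ell}\ge\frac\tau4 .
$$

The left side tends to zero as $x\to0$, so $x\ge x_0(\tau)>0$. Hence $r\ge x_0(\tau)s(\log b)/(4\tau)$. $\square$

Our main result shows that Theorem 1 cannot be improved by much richer approximations.

**Theorem 2.** *If $\kappa=o(n)$, $1\le k=o(n\log(2\kappa)/\kappa)$ and $q=o(n^2/\kappa)$, then*

$$
E(k,q)=(1+o(1))\frac{M-m}{2m^2n^2}.
$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $A$ be an $N\times N$ zero-one matrix with $s$ ones in every line, where $2N\le n$, and let $0<v\le w$. Define $T\in\mathcal T_n(m,M)$ by taking all $\Delta_i=0$ and

$$
G=v\begin{pmatrix}0&A&0\\A^\top&0&0\\0&0&0\end{pmatrix}. \tag{8}
$$

Put $d=\alpha+vs$. The $(1,2)$ block of $B^{-1}$ is $-(v/d^2)\widehat A$, where

$$
\widehat A=A\bigl(I-v^2d^{-2}A^\top A\bigr)^{-1}.
$$

This block does not meet the diagonal. By (3), for each $S\in\mathcal S(k,q)$ there is a matrix $L$ of rank at most $k+1$ such that

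$$
|\widehat A_{i,j}-L_{i,j}|\le\frac{d^2}{v}\|T^{-1}-S\|\quad\text{at all but at most $q$ positions}. \tag{9}
$$

Suppose that $0<\tau<1/4$ and $vs\le\tau\alpha$. The matrix $A^\top A/s^2$ is doubly stochastic, so the Neumann series gives

$$
\|\widehat A-A\|\le\sum_{j\ge1}(vs/d)^{2j}\le\frac{\tau^2}{1-\tau^2}\le\tau.
$$

Now put $b=\lfloor n/(2s)\rfloor$, and assume that

$$
1\le s\le\frac n{288},\qquad 0<v\le\min\Bigl\{w,\frac{\tau\alpha}{s}\Bigr\},\qquad k+1<c(\tau)s\log b,\qquad q\le\frac{ns}{16}. \tag{10}
$$

Then $b\ge144$ and $n/4\le N=sb\le n/2$, so $q\le Ns/4$. Take $A$ from Lemma 1. If the right side of (9) were at most $1/2-2\tau$, then $L$ would contradict that lemma. Thus (10) implies

$$
E(k,q)\ge\frac{1-4\tau}{(1+\tau)^2}\cdot\frac{v}{2\alpha^2}. \tag{11}
$$

Finally, fix $\tau\le1/288$, and take $v=w$ and $s=\lfloor\tau(n-2)/\kappa\rfloor$. Then $s\sim\tau n/\kappa\to\infty$ and $b\ge2\kappa$. The assumptions on $k$ and $q$ give (10) for all large $n$. Let $n\to\infty$ in (11), and then let $\tau\to0$. $\square$

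## 3. Bounds on the error for larger corrections

We next show that the conditions on $k$ and $q$ in Theorem 2 are sharp. Let $\operatorname{rk}_\varepsilon(A)$ be the least rank of a matrix $L$ with $\|A-L\|\le\varepsilon$. For $b\ge1$ and $0<\varepsilon\le1$, put

$$
\Phi(b,\varepsilon)=\min\Bigl\{\log(2b),\ \Bigl(1+\frac{\log(2b)}{\log(2/\varepsilon)}\Bigr)^2\Bigr\}.
$$

The letters $C,C_0,C_1$ denote absolute constants.

**Lemma 2.** *Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ whose absolute line sums are at most $s$, where $0<s\le n$. Then, for $0<\varepsilon\le1$,*

$$
\operatorname{rk}_\varepsilon(A)\le C_0\,s\,\varepsilon^{-2}\,\Phi(n/s,\varepsilon).
$$

A bound with a logarithmic factor also follows from dimension reduction (Alon and Klartag, 2017; see also Jain, 2026). The second term in $\Phi$ removes that factor when $\varepsilon$ is at most a fixed positive power of $s/n$. The proof uses repeated hashing with decreasing sparsity, a device familiar from sparse recovery (Gilbert et al., 2012).

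*Proof.* We first recall the known bound

$$
\operatorname{rk}_\eta(I_\nu)\le16\eta^{-2}\Phi(\nu,\eta),\qquad0<\eta\le1; \tag{12}
$$

see Nelson, Nguyen and Woodruff (2012, Section 2). It suffices to find $\nu$ unit vectors, in a space of at most this dimension, whose pairwise inner products are at most $\eta$ in absolute value.

By Hoeffding's inequality, normalized random sign vectors in dimension $\lceil4\eta^{-2}\log(2\nu)\rceil$ have this property with positive probability. Alternatively, let $l=\lceil\log(2\nu)/\log(2/\eta)\rceil$, and let $Q$ be a power of two in $[2l/\eta,4l/\eta]$. There are $Q^l\ge\nu$ polynomials of degree less than $l$ over $\mathbb F_Q$. The normalized indicators of their graphs lie in dimension $Q^2$ and have inner products in $[0,l/Q]$. This proves (12).

Next we prove a splitting property. Suppose that an $n\times n$ matrix $X$ has at most $\sigma$ nonzero elements in each line, where $\sigma\ge1$. We claim that these elements can be divided between two matrices $X'$ and $X''$ so that $X''$ has at most $\sigma/8$ of them in each line and

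$$
\operatorname{rk}_{2\eta\|X\|}(X')\le C\sigma\operatorname{rk}_\eta(I_{\lceil n/\sigma\rceil})\qquad\text{for all }0<\eta\le1. \tag{13}
$$

Let $a=\lfloor\sigma\rfloor$, and color the rows independently and uniformly with $2^{32}a$ colors. Call a nonzero element a *repeat* if an earlier nonzero element of its column has the same row color. Given the colors of the earlier rows, an element is a repeat with probability at most $2^{-32}$. So a given column has more than $a/8$ repeats with probability at most $2^a2^{-4a}=8^{-a}$.

Each of these bad events is mutually independent of all but at most $a(a-1)$ of the others. The local lemma states that events of probability at most $p$ and dependency degree at most $d_0$ can all be avoided if $ep(d_0+1)\le1$ (Alon and Spencer, 2016, Chapter 5). Since $ea^28^{-a}\le1$, some coloring has at most $a/8$ repeats in every column.

Cut the color classes into at most $(2^{32}+1)\sigma$ groups of at most $\lceil n/\sigma\rceil$ rows each. Within a group, the matrix of non-repeats has at most one nonzero element per column. Multiplying it on the left by an $\eta$-approximation of the identity changes each element by at most $\eta\|X\|$. Hence all the non-repeats can be approximated to within $\eta\|X\|$ by a matrix of rank at most $(2^{32}+1)\sigma\operatorname{rk}_\eta(I_{\lceil n/\sigma\rceil})$.

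Apply the same procedure, with rows and columns exchanged, to the matrix of repeats. Let $X''$ be what remains, and put $X'=X-X''$. This proves the claim.

Now write $A=\sum_{i\ge0}A^{(i)}$, where $A^{(i)}$ contains the elements with absolute value in $(8^{-i-1},8^{-i}]$. It has at most $8^{i+1}s$ nonzero elements per line. Repeated splitting gives $A^{(i)}=\sum_{j\ge0}A^{(i,j)}$, where $A^{(i,j)}$ is the part split off at $\sigma_{i,j}=8^{i-j+1}s$. Nothing remains once $\sigma_{i,j}<1$.

Put $\eta_{i,j}=\varepsilon4^i2^{-j-3}$. We approximate $A^{(i,j)}$ to within $2\eta_{i,j}8^{-i}=\varepsilon2^{-i-j-2}$. These errors sum to at most $\varepsilon$. If $\eta_{i,j}>1$, the zero matrix suffices. Otherwise, with $b=n/s$, we have $\lceil n/\sigma_{i,j}\rceil\le8^jb$ and

$$
\sigma_{i,j}\eta_{i,j}^{-2}=512\cdot2^{-i-j}s\varepsilon^{-2},
$$

$$
\log(2\cdot8^jb)\le(1+3j)\log(2b),\qquad\log(2/\varepsilon)\le(1+2i)\log(2/\eta_{i,j}).
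$$

By (12) and (13), the total rank is at most

$$
Cs\varepsilon^{-2}\Phi(b,\varepsilon)\sum_{i,j\ge0}2^{-i-j}(1+2i)^2(1+3j)^2,
$$

and this series converges. $\square$

**Theorem 3.** *For every $\theta>0$ there is $c'(\theta)>0$ with the following property. If $\kappa\ge2$, $k\ge1$, and either $k\ge\theta n\log(2\kappa)/\kappa$ or $q\ge\theta n^2/\kappa$, then*

$$
E(k,q)\le(1-c'(\theta))\frac{M-m}{2m^2(n-2)^2}.
$$

*Proof.* The function

$$
\phi(\xi)=\frac{(1+2\xi+\frac23\xi^2)^{1/2}}{1+\xi}=\Bigl(1-\frac{\xi^2}{3(1+\xi)^2}\Bigr)^{1/2}
$$

is strictly decreasing on $[0,\infty)$, with $\phi(0)=1$. Let $\tau\in(0,1/4)$, to be chosen in terms of $\theta$, and put

$$
\beta=\frac{1-\phi(\tau)}2<\frac1{10},\qquad h=\frac{(1-\beta)w}2,\qquad R=\frac{2\alpha^2}{w}(T^{-1}-S_h).
$$

Since $\gamma\le m\le w$, we have $h\gamma/(h+\gamma)\le w/3$. From (5) and the Cauchy–Schwarz inequality,

$$
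|R_{i,j}|\le\phi(\xi_i)\phi(\xi_j)+\beta\quad\text{for all }i,j,
$$

$$
|R_{i,j}|\le1-\frac{\beta}{(1+\xi_i)(1+\xi_j)}\quad\text{if }g_{i,j}\le w/2.
$$

Call $(i,j)$ *heavy* if $\xi_i,\xi_j\le\tau$ and $g_{i,j}>w/2$. Then $|R_{i,j}|\le1+\beta$ at heavy positions, and $|R_{i,j}|\le1-\beta/4$ at all others. Each line has at most $2\tau\alpha/w\le4\tau n/\kappa$ heavy positions.

Let $W$ agree with $R$ at the heavy positions and vanish elsewhere. For any $W'$ with $\|W-W'\|\le1/32$,

$$
\|R-4\beta W'\|\le\max\{1-\beta/4,\ (1-4\beta)(1+\beta)\}+\beta/8=1-\beta/8.
$$

It remains to choose $W'$ so that $S_h+(2\beta w/\alpha^2)W'\in\mathcal S(k,q)$.

If $q\ge\theta n^2/\kappa$, take $\tau\le\theta/4$ and $W'=W$. In the other case, apply Lemma 2 to $W/2$ with $s=4\tau n/\kappa$ and $\varepsilon=1/64$. This gives $W'$ of rank at most $C\tau(n/\kappa)\log(\kappa/(2\tau))$. For $\tau$ small in terms of $\theta$ alone, this rank is at most $k/2$, and hence at most $k-1$. The theorem follows with $c'(\theta)=\beta/8$. $\square$

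Theorem 2, together with Theorem 3 applied along subsequences, gives the following characterization.

**Corollary 1.** *Let $2\le\kappa=o(n)$ and $k\ge1$. Then $E(k,q)\sim(M-m)/(2m^2n^2)$ if and only if $k=o(n\log\kappa/\kappa)$ and $q=o(n^2/\kappa)$.*

The last theorem describes how the error decreases beyond each threshold.

**Theorem 4.** *Let $2\le\kappa\le n$, and put $\Lambda_k=\sqrt{M/(m^3n^3k)}$.*

*(a) If $n/\kappa\le k\le n/8$, then*

$$
\frac{\Lambda_k}{64}\le E(k,0)\le C\sqrt{\log\kappa}\,\Lambda_k.
$$

*If also $k\ge n\kappa^{\delta-1}$ with $0<\delta<1$, then $E(k,0)\le C(\delta)\Lambda_k$.*

*(b) There is an absolute constant $c>0$ such that, for $n^2/\kappa\le q\le cn^2$,*

$$
\frac{c}{mq}\le E(1,q)\le\frac3{mq}.
$$

*Proof.* We begin with the lower bound in (a). Choose $s=2^{p-1}$, with $p\ge1$, so that $s\le n/\kappa<2s$. Let $H$ be the zero-one matrix of inner products modulo 2 of the nonzero vectors of $\mathbb F_2^p$. It has order $2s-1<2k$, has $s$ ones per line, and satisfies

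$$
HH^\top=\frac s2(I+\mathbf 1\mathbf 1^\top).
$$

Let $A$ be a direct sum of copies of $H$ whose order $N$ satisfies $2k<N\le4k$. Use (8) with $v=w$.

The singular values of $\widehat A$ are at least those of $A$, and so at least $\sqrt{s/2}$. By the Eckart–Young theorem, every $L$ of rank at most $k+1$ satisfies

$$
(4k)^2\|\widehat A-L\|^2\ge\sum_{i,j}(\widehat A_{i,j}-L_{i,j})^2\ge(N-k-1)\frac s2\ge\frac{kn}{4\kappa}.
$$

Since $w\ge M/2$ and $d\le2nm$, inequality (9) gives

$$
E(k,0)\ge\frac{M}{8n^2m^2}\cdot\frac18\sqrt{\frac n{\kappa k}}=\frac{\Lambda_k}{64}.
$$

For the upper bounds, the first identity in (4) and Varah's bound show that the symmetric matrix $F$ satisfies

$$
\|F\|\le\frac w{\alpha^2},\qquad\sum_j|F_{i,j}|\le\frac{\xi_i}{d_i}\le\frac1\alpha. \tag{14}
$$

Thus Lemma 2 applies to $\alpha^2F/M$ with $s=n/\kappa$. Put $x=k\kappa/n\ge1$ and $C_1=C_0+1$. Allowing one more rank for the last term in (3), we get

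$$
E(k,0)\le\varepsilon M/\alpha^2\quad\text{whenever }0<\varepsilon\le1\text{ and }x\ge C_1\varepsilon^{-2}\Phi(\kappa,\varepsilon). \tag{15}
$$

For $\varepsilon\ge1$ the same error bound holds by Theorem 1. Since $x^{-1/2}M/\alpha^2\le9\Lambda_k$, the choice $\varepsilon^2=C_1\log(2\kappa)/x$ proves the first upper bound in (a).

Now suppose that $x\ge\kappa^\delta$, and put $a=\sqrt{C_1}(1+4/\delta)$. If $x\le a^4$, Theorem 1 gives $E(k,0)\le9a^2\Lambda_k$. Otherwise take $\varepsilon=ax^{-1/2}\le\kappa^{-\delta/4}$. Then $\Phi(\kappa,\varepsilon)\le(1+4/\delta)^2$, and (15) gives $E(k,0)\le9a\Lambda_k$.

For (b), by (14) at most $q$ elements of $F$ exceed $n/(\alpha q)$ in absolute value. Adding these elements to $D^{-1}-\gamma yy^\top$ leaves an error of at most $n/(\alpha q)\le3/(mq)$.

For the lower bound, fix $s_0\ge16$ with $c(1/8)s_0>2$, and take

$$
\tau=1/8,\qquad s=\lceil s_0q/n\rceil,\qquad v=\alpha/(8s).
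$$

Since $q\ge n^2/\kappa\ge n$, we have $s_0\le s\le2s_0q/n$ and $v\le M/128\le w$. So (10) holds with $k=1$ whenever $q\le n^2/(576s_0)$. Then (11) gives $E(1,q)\ge1/(81s_0mq)$. $\square$

## 4. Discussion

The factor $1/m$ discussed by Yan (2019) is out of reach for all sparse plus low-rank approximations with $o(n^2)$ parameters. Indeed, let $\kappa\to\infty$, $k=o(n)$ and $q=o(n^2)$. For every fixed $\kappa_0>1$, the class (1) eventually contains $\mathcal T_n(m,\kappa_0m)$. Theorem 2 then gives $\liminf mn^2E(k,q)\ge(\kappa_0-1)/2$. Hence $mn^2E(k,q)\to\infty$.

Our examples have all $\Delta_i=0$, so the lower bounds also hold for the balanced matrices of Yan and Xu (2012). The proof of Theorem 2 uses only one off-diagonal block. Its lower bound therefore covers any format in which a prescribed $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ off-diagonal block has rank at most $k$ after $q$ elements are changed. Hierarchical matrices with low-rank off-diagonal blocks are an example. The upper bounds never use the condition $\Delta_i\le M$.

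Two questions are left open. First, a gap of at most a constant times $\sqrt{\log\kappa}$ remains in Theorem 4(a) when $\kappa\to\infty$ and $k$ lies between $n\log\kappa/\kappa$ and $n\kappa^{-1+o(1)}$. For $\kappa=n$, taking $A=I$ in (8) links this range to low-rank approximation of the identity, where the bounds known to us also differ by a logarithmic factor (Alon, 2009). Second, we have not determined the order of $E(k,q)$ in general when both $k$ and $q$ exceed their thresholds.
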